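\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\title{Eigenvalues and structure of heat-bath chains\\ by sums of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dyer, Greenhill and Ullrich showed that a heat-bath Markov chain cannot have a
negative eigenvalue. We prove this in one displayed line, straight from the
definition, without using idempotence, reversibility or any spectral theory.
A second sum of squares gives the structure of stochastic idempotent matrices,
and with it a characterisation of heat-bath chains. We also show by example
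that the characterisation originally stated needs a correction.
\end{abstract}

\section{Definitions and the main result}\label{s:main}

Let $\pi$ be a positive probability distribution on a finite set $\Omega$, and
let $\rho$ be a probability distribution on a finite set $\mathcal{L}$.
To each $a\in\mathcal{L}$ attach a partition $\mathcal{B}_a$ of $\Omega$ into
nonempty \emph{blocks}, and write $\Omega_{x,a}$ for the block of
$\mathcal{B}_a$ which contains $x$. For any vector $\alpha$ indexed by $\Omega$
and any $B\subseteq\Omega$, put $\alpha(B)=\sum_{x\in B}\alpha(x)$.

\begin{definition}[\cite{DGU}]\label{d:hb}
The \emph{heat-bath chain} for $\pi$ given by these data has transition matrix
\begin{equation}\label{eq:hb}
P=\sum_{a\in\mathcal{L}}\rho(a)\,P_a,
\qquad\text{where}\qquad
P_a(x,y)=\frac{\pi(y)}{\pi(\Omega_{x,a})}\,\mathds{1}(y\in\Omega_{x,a}).
\end{equation}
It is not required to be irreducible.\hfill$\diamond$
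\end{definition}

The following is the main result of Dyer, Greenhill and
Ullrich~\cite[Lemma~1.2]{DGU}.

\begin{theorem}\label{t:main}
Every eigenvalue of a heat-bath chain is real and nonnegative.
\end{theorem}

\begin{proof}
By \eqref{eq:hb}, the ratio $P_a(x,y)/\pi(y)$ is $1/\pi(B)$ when $x$ and $y$
lie in the same block $B\in\mathcal{B}_a$, and is zero otherwise.
So if $\alpha P=\lambda\alpha$ for a complex row vector $\alpha\neq 0$, then
\begin{equation}\label{eq:main}
\lambda\sum_{y}\frac{|\alpha(y)|^2}{\pi(y)}
=\sum_{x,y}\alpha(x)\,\overline{\alpha(y)}\,\frac{P(x,y)}{\pi(y)}
=\sum_{a\in\mathcal{L}}\,\sum_{B\in\mathcal{B}_a}
   \rho(a)\,\frac{|\alpha(B)|^2}{\pi(B)}\ \geq\ 0 .
\end{equation}
The sum which multiplies $\lambda$ is positive, so $\lambda\geq 0$.
\end{proof}

The second equality in \eqref{eq:main} holds for every $\alpha$. Taking
$\alpha(x)=\pi(x)f(x)$ shows that $\langle f,Pf\rangle_\pi\geq 0$ for all $f$,
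so the same line proves that $P$ is positive semidefinite on $L^2(\pi)$.

\subsection{Comparison with earlier proofs}\label{ss:earlier}

The argument in \cite{DGU} first shows that each $P_a$ is idempotent, and so
has no eigenvalues other than $0$ and $1$. It then uses reversibility to make
the $P_a$ simultaneously similar to symmetric matrices, applies the spectral
description of positive semidefinite matrices, adds, and transforms back.

The shortest earlier proof that we know is by projections. One checks that
$P_a$ is self-adjoint on $L^2(\pi)$, checks that it is idempotent, and deduces
that $\langle f,P_af\rangle_\pi=\|P_af\|_\pi^2\geq 0$. Summing over $a$ shows
that $P$ is a positive operator, and hence has nonnegative spectrum.
Rudolf and Ullrich~\cite{RU} argue in this way, on an enlarged state space, for
hit-and-run and the random scan Gibbs sampler. Positivity of the latter goes
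back to Liu, Wong and Kong~\cite{LWK}.

The proof above needs neither of the two checks. It introduces no operator or
inner product and forms no product of matrices. Its only step is that a double
sum over $B\times B$ factorises. We should be clear about the extent of the
gain. The projection proof was already short, and the right-hand side of
\eqref{eq:main} is the averaged second moment of a conditional expectation, a
quantity familiar from \cite{LWK}. So the squares are not new: the
simplification is that they can be read off from the entries of $P$, with every
intermediate step removed. The saving is larger for the two structural theorems
of \cite{DGU}, which we treat in Section~\ref{s:structure}.

\section{An application: the Swendsen--Wang chain}\label{s:SW}

The calculation \eqref{eq:main} does not depend on the blocks forming
partitions. Suppose only that
\begin{equation}\label{eq:gram}
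\frac{P(x,y)}{w(y)}=\sum_{i}c_i\,g_i(x)\,g_i(y)
\end{equation}
for a positive function $w$, finitely many real functions $g_i$, and constants
$c_i\geq 0$. Then $\alpha P=\lambda\alpha$ gives
\[
\lambda\sum_y\frac{|\alpha(y)|^2}{w(y)}
=\sum_i c_i\,\Bigl|\sum_x\alpha(x)g_i(x)\Bigr|^2,
\]
and again all eigenvalues are nonnegative.

This covers the Swendsen--Wang chain, for which \cite[Section~3]{DGU} uses an
auxiliary chain and a transfer lemma. Fix a graph $(V,E)$, an integer $q\geq 2$
and a real $\beta\geq 0$. The states are the colourings
$\sigma\in\{1,\dots,q\}^V$, and $E(\sigma)$ is the set of edges whose ends have
the same colour. A transition retains each edge of $E(\sigma)$ independently
with probability $1-e^{-\beta}$, giving a set $A$. Each of the $\kappa(A)$
components of $(V,A)$ then receives an independent uniform colour.
With $w(\sigma)=e^{\beta|E(\sigma)|}$, we therefore have
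\[
P(\sigma,\tau)=\frac{1}{w(\sigma)}
\sum_{A\subseteq E(\sigma)\cap E(\tau)}(e^\beta-1)^{|A|}\,q^{-\kappa(A)}.
\]
This is \eqref{eq:gram} with $c_A=(e^\beta-1)^{|A|}q^{-\kappa(A)}$ and
$g_A(\sigma)=\mathds{1}(A\subseteq E(\sigma))/w(\sigma)$, for $A\subseteq E$.

\section{Idempotent matrices and a characterisation}\label{s:structure}

As in \cite{DGU}, an \emph{SI matrix} is a stochastic idempotent matrix, and
$\bone$ is an all-ones column vector. Given a matrix $M$ with rows and columns
indexed by $\Omega$, let $\bmu_x$ be its row at $x$, and let
\[
[x]=\{y\in\Omega:\bmu_y=\bmu_x\}.
\]
These classes partition $\Omega$. Both theorems of this section follow from the
next lemma.

\begin{lemma}\label{l:rows}
Let $M$ be an SI matrix, and let $\omega$ be a nonnegative row vector with
$\omega M=\omega$. If $\omega(x)>0$ then, for all $y\in\Omega$,
\begin{equation}\label{eq:rows}
M(x,y)=\frac{\omega(y)}{\omega([x])}\,\mathds{1}(y\in[x]).
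\end{equation}
\end{lemma}

\begin{proof}
Idempotence says that $\sum_y M(z,y)\,\bmu_y=\bmu_z$ for all $z$.
Let $S=\sum_z\omega(z)\|\bmu_z\|^2$, where the norm is Euclidean.
Expanding the square gives
\begin{equation}\label{eq:zero}
\sum_{z,y}\omega(z)\,M(z,y)\,\|\bmu_z-\bmu_y\|^2=S-2S+S=0,
\end{equation}
where the three terms are evaluated using $M\bone=\bone$, $M^2=M$ and
$\omega M=\omega$, respectively. All summands are nonnegative, so
$\omega(z)M(z,y)=0$ unless $[z]=[y]$. Taking $z=x$ proves \eqref{eq:rows} for
$y\notin[x]$. For $y\in[x]$ we obtain
\[
\omega(y)=\sum_{z\in[x]}\omega(z)\,M(z,y)=\omega([x])\,M(x,y),
\]
since the rows indexed by $[x]$ are all equal.
\end{proof}

The conclusion is the finite case of the known fact that a measure-preserving
idempotent Markov kernel is a conditional expectation; see Douglas~\cite{Douglas}
and Perrone and Van Belle~\cite[Section~4]{PVB}. The expansion \eqref{eq:zero} is
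the standard formula for a Dirichlet form, applied to each column of $M$.
Fritz et al.~\cite[Section~4.2]{FGLPS} use a related argument, of
Cauchy--Schwarz type, for general idempotent kernels. None of these results is
assumed here.

Choosing $\omega$ to be the vector of column sums gives the structure of SI
matrices \cite[Theorem~4.4 and Corollary~4.5]{DGU}.

\begin{theorem}\label{t:structure}
A square matrix $M$ is an SI matrix with exactly $t$ zero columns if and only
if some simultaneous reordering of its rows and columns puts it in the form
\begin{equation}\label{eq:form}
\left[\begin{array}{cccc}
\bone\bpi_1 & \cdots & 0 & 0\\
\vdots & \ddots & \vdots & \vdots\\
0 & \cdots & \bone\bpi_k & 0\\
\bp_1\bpi_1 & \cdots & \bp_k\bpi_k & 0
\end{array}\right],
\end{equation}
where the diagonal blocks are square, the last of them is $t\times t$, the
$\bpi_i$ are positive probability row vectors, and the $\bp_i$ are nonnegative
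column vectors with sum $\bone$. In this case $M$ has rank $k$.
\end{theorem}

\begin{proof}
Let $M$ be an SI matrix and put $\omega=\bone^TM$. Then $\omega M=\omega$, and
$\omega$ vanishes precisely on the set $Z$ which indexes the zero columns.
List the distinct nonempty sets $[x]\setminus Z$ as $B_1,\dots,B_k$, and let
$\bpi_i$ be the restriction of $\omega/\omega(B_i)$ to $B_i$. In the order
$B_1,\dots,B_k,Z$, Lemma~\ref{l:rows} gives the first $k$ block rows of
\eqref{eq:form}. For $z\in Z$, put $\bp_i(z)=\sum_{x\in B_i}M(z,x)$. Then
$\sum_i\bp_i=\bone$, and for $y\in B_i$ we have
\[
M(z,y)=\sum_{x\notin Z}M(z,x)\,M(x,y)=\bp_i(z)\,\bpi_i(y).
\]
This is the last block row.

Conversely, the matrix \eqref{eq:form} is stochastic and has exactly $t$ zero
columns. It equals $FG$, where
\[
F=\left[\begin{array}{ccc}
\bone & \cdots & 0\\
\vdots & \ddots & \vdots\\
0 & \cdots & \bone\\
\bp_1 & \cdots & \bp_k
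\end{array}\right],
\qquad
G=\left[\begin{array}{cccc}
\bpi_1 & \cdots & 0 & 0\\
\vdots & \ddots & \vdots & \vdots\\
0 & \cdots & \bpi_k & 0
\end{array}\right].
\]
Since $GF$ is the $k\times k$ identity matrix, $FG$ is idempotent and has
rank~$k$.
\end{proof}

Theorem~\ref{t:structure} is originally due to Doob~\cite{Doob}; see also
Flor~\cite{Flor} and H\"ogn\"as and Mukherjea~\cite[Theorem~1.16]{HM}.
The proof in \cite{DGU} uses the block triangular form of a reducible matrix,
two results from Perron--Frobenius theory and an induction on the blocks.
For matrices with all entries positive there is a short proof by a maximum
principle~\cite[Lemma~2.16]{BS}. In the proof above the blocks are defined by
equality of rows, so no communication classes have to be found, and the column
sums supply a stationary vector with the right support.

Choosing $\omega=\pi$ instead characterises heat-bath chains.

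\begin{theorem}\label{t:char}
Let $\pi$ be a positive probability distribution on $\Omega$. A stochastic
matrix $P$ is the transition matrix of a heat-bath chain for $\pi$ if and only
if it is a nonnegative linear combination of SI matrices, each of which has
$\pi$ as a stationary distribution.
\end{theorem}

\begin{proof}
On each block $B\in\mathcal{B}_a$, the matrix $P_a$ of \eqref{eq:hb} is
$\bone\bpi_B$, where $\bpi_B$ is $\pi$ conditioned on $B$, and all its other
entries are zero. So $P_a$ is an SI matrix and $\pi P_a=\pi$.

Conversely, let $P=\sum_a\rho(a)P_a$, where $\rho(a)\geq0$ and each $P_a$ is an
SI matrix with $\pi P_a=\pi$. Comparing row sums gives $\sum_a\rho(a)=1$.
Let $\mathcal{B}_a$ be the partition of $\Omega$ by equality of rows of $P_a$.
Then \eqref{eq:rows}, with $M=P_a$ and $\omega=\pi$, is the formula for $P_a$
in \eqref{eq:hb}.
\end{proof}

\subsection{Summands with different stationary distributions}\label{ss:example}

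The characterisation stated in \cite[Theorem~4.7]{DGU} differs from
Theorem~\ref{t:char}. It assumes that $P$ is reversible with respect to $\pi$,
and asks of the SI summands only that they have no zero columns. Its proof
takes the blocks of each summand to be reversible with respect to $\pi$.
If that is added as a hypothesis, then the statement follows from
Theorem~\ref{t:char}. But it is not a consequence of the reversibility of $P$,
and without it the ``if'' direction is false.

To see this, take $\Omega=\mathbb{Z}_6$. For $a\in\{0,1,2\}$, split $\Omega$
into the two arcs $\{c-1,c,c+1\}$ with centres $c=a$ and $c=a+3$. Let $M_a$ move
from any state of the arc with centre $c$ to $c-1$, $c$, $c+1$ with
probabilities $\frac15,\frac35,\frac15$, respectively. Each $M_a$ is a direct
sum of two positive stochastic matrices of rank one, so it is an SI matrix with
no zero columns. As $a$ varies, the centre of the arc containing $x$ takes each
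of the values $x-1$, $x$, $x+1$ once. Hence $P=\frac13(M_0+M_1+M_2)$ is the
circulant matrix with first row
\[
\tfrac1{15}\,(5,\ 4,\ 1,\ 0,\ 1,\ 4).
\]
This matrix is symmetric, and so is reversible with respect to the uniform
distribution. However, $x\mapsto(-1)^x$ is an eigenvector, with eigenvalue
\[
\tfrac1{15}\,(5-4+1-0+1-4)=-\tfrac1{15}.
\]
By Theorem~\ref{t:main}, $P$ is not a heat-bath chain for any distribution.

In particular, a convex combination of SI matrices can have a negative
eigenvalue, contrary to the remark which opens \cite[Section~4]{DGU}.
The main result of \cite{DGU} and its applications are unaffected, because
there all the summands preserve the same $\pi$.

\end{document}
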